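# Stability in Multi-Objective Reinforcement Learning: Augmentation, Stationarity and the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Herman and Yu (2023) stabilize multi-objective reinforcement learning by adding a concave term to the reward, so that the critic's target depends continuously on the preference. We ask how smooth this target can be when the policy must be ε-optimal for every preference and initial state. Let $H=1/(1-\gamma)$ and normalize the values. For large $H$ and small ε, we construct a deterministic problem with two objectives and two actions on which every preference-independent augmentation has Lipschitz constant $\Omega(H/\varepsilon)$, even if it is tuned to each state. Entropy is therefore an optimal augmentation in the worst case, up to a factor logarithmic in the number of actions. Augmentation itself is not optimal. For two objectives, the best worst-case constant among stationary policies is $\Theta(\sqrt H/\varepsilon)$, where the target may include a scalar bonus, as in the original method. An explicit policy built from two soft value functions attains this bound. For $d$ objectives, we obtain $O(d\sqrt H/\varepsilon)$ when suboptimality is averaged over a given preference distribution.

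## 1 Introduction

A preference-conditioned agent learns one critic that takes the weights of the objectives as an input (Abels et al., 2019; Yang et al., 2019). Under plain linear scalarization, the function this critic must fit jumps between vertices of the Pareto front. Lu, Herman and Yu (2023), hereafter LHY, remove the jumps by adding a strongly concave function of the action distribution to every objective. Their algorithm, CAPQL, uses entropy. They prove that the resulting target is uniformly continuous (their Prop 5) and observe that stronger augmentation trades performance for stability (their Rmk 5). They leave this trade-off unquantified.

There is reason to expect room for improvement. The Lipschitz constant guaranteed by entropy grows linearly with the horizon. Yet LHY also show that the values attainable from one state form a convex set, and a convex set admits a smooth, nearly optimal selection with no dependence on the horizon. One might hope that a better concave term recovers such a selection.

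We show that no term does. A single short corridor forces linear growth for every augmentation. On the same corridor, every family of stationary policies must pay the square root of the horizon. We then match this second bound on every two-objective problem, using the difference quotient of two soft value functions. The table gives the worst-case Lipschitz constants for two objectives and two actions, with $H\ge320$ and $\varepsilon\le1/80$.

| Requirement | Best Lipschitz constant | Location |
|---|---|---|
| Stationary, one prescribed initial state | $O(1/\varepsilon)$ | Rmk 1 |
| Stationary, all initial states | $\Theta(\sqrt H/\varepsilon)$ | Props 3, 4 |
| Obtained by augmentation, all initial states | $\Theta(H/\varepsilon)$ | Props 1, 2 |

Props 2–5 are the new results. Earlier work is discussed in Appx A, and the propositions are proved in Appx B.

## 2 The Bias–Sensitivity Problem

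Consider a finite MDP $(\mathcal S,\mathcal A,R,P,\gamma)$ with $R(a,s)\in[-1,1]^d$ and $|\mathcal A|\ge2$. Put $H=1/(1-\gamma)$. For a stationary policy $\pi$ and a function $c$ of state and action, write

$$\langle c\rangle^\pi_s=\mathbb E^\pi\Big[\sum_{i\ge0}\gamma^i c(a_i,s_i)\,\Big|\,s_0=s\Big].$$

All values are normalized, so $v^\pi(s)=\langle R\rangle_s^\pi/H\in[-1,1]^d$. Preferences $\mathbf w$ range over the probability simplex, and $v^*_{\mathbf w}(s)=\max_\pi\mathbf w^\top v^\pi(s)$.

**Definition 1 (Schemes).** *A **scheme** assigns to each preference $\mathbf w$ a stationary policy $\pi_{\mathbf w}$ and a bonus $b_{\mathbf w}:\mathcal S\to\mathbb R$. Its **target** is*

$$g_s(\mathbf w)=\langle R+b_{\mathbf w}\mathbf 1\rangle^{\pi_{\mathbf w}}_s/H .$$

*Its **bias** and **sensitivity** are, respectively,*

$$\sup_{s,\mathbf w}\big(v^*_{\mathbf w}(s)-\mathbf w^\top v^{\pi_{\mathbf w}}(s)\big),\qquad L(g)=\sup_{s,\,\mathbf w\ne\mathbf w'}\frac{\|g_s(\mathbf w)-g_s(\mathbf w')\|_\infty}{\|\mathbf w-\mathbf w'\|_1}.$$

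The bias is measured in the original rewards. The bonus may be zero, and it never affects differences between objectives.

**Definition 2 (Augmentations).** *A scheme is an **augmentation** if there are bounded functions $f_s$ on action distributions, independent of $\mathbf w$, such that:*

- *$\pi_{\mathbf w}$ maximizes, from every state, the value of the reward $\mathbf w^\top R(a,s)+f_s(\pi(s))$;*
- *$b_{\mathbf w}(s)=f_s(\pi_{\mathbf w}(s))$.*

LHY take $f_s=\alpha f$ with $f$ strongly concave, in which case $g_s$ is their function of the same name, normalized. Definition 2 also allows state-dependent temperatures, divergences to a fixed reference policy, reward shaping and nonconcave terms. The $f_s$ may be chosen with full knowledge of the MDP.

**What CAPQL achieves.** A standard calculation gives the benchmark.

**Proposition 1.** *For every MDP and $\varepsilon>0$, entropy augmentation with $\alpha=\varepsilon/\log|\mathcal A|$ has bias at most $\varepsilon$ and $L(g)\le 2H\log|\mathcal A|/\varepsilon$.*

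**Remark 1.** Perturb $\mathbf w$ once by independent Laplace noise of scale $\delta=\varepsilon/(2d)$, and follow an optimal policy for the perturbed weight. This mixture has bias at most $\varepsilon$ and sensitivity at most $2d/\varepsilon$ (Appx B.6). By convexity (LHY, Prop 3), a stationary policy reproduces its value at any one prescribed state. Growth in $H$ therefore comes from asking one stationary policy to serve all states.

**Two objectives.** When $d=2$, we write

$$\mathbf w_t=(\tfrac12+t,\tfrac12-t),\qquad u=\tfrac12(R_1+R_2),\qquad x=R_1-R_2 .$$

Then $r_t:=\mathbf w_t^\top R=u+tx$ and $\|\mathbf w_t-\mathbf w_{t'}\|_1=2|t-t'|$.

## 3 Lower Bounds on Sensitivity

One example gives both lower bounds.

**Example 1 (The corridor).** *Let $H\ge320$, $0<\varepsilon\le1/80$, $\kappa=20\varepsilon$ and $n=\lfloor H/80\rfloor$. The states are $0,\dots,n$. In an interior state, the two actions move one step left or right. States $0$ and $n$ are absorbing. The rewards depend only on the state:*

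$$(u,x)=\begin{cases}(0,0)&\text{at }0,\\(-2\kappa,-1)&\text{at }1,\dots,n-1,\\(0,1)&\text{at }n.\end{cases}$$

As $t$ crosses a window of width $O(\varepsilon)$ around zero, every interior state must change its destination from the left end to the right end. Call a state *undecided* while it reaches each end with substantial probability. A smooth target keeps each state undecided for a long part of the window, so many states must be undecided at once. We bound how many can be.

The bounds also apply to approximate critics. Call $\hat g$ a **fit** of $g$ if $\|\hat g_s(\mathbf w)-g_s(\mathbf w)\|_\infty\le1/20$ for all $s$ and $\mathbf w$. In particular, $g$ is a fit of itself.

### 3.1 Every Augmentation Is Linear in the Horizon

**Proposition 2.** *There is an absolute constant $c>0$ such that, in Ex 1, every fit $\hat g$ of the target of any augmentation with bias at most $\varepsilon$ satisfies*

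$$L(\hat g)\ge cH/\varepsilon .$$

A tuned augmentation could try to subsidize wandering, so that many states stay undecided. But the subsidy is the same for all preferences, whereas the cost $2\kappa+t$ of a step varies with $t$. The subsidy must be too small to delay the agent at $t=-\kappa$, where steps are cheapest. Where the switch takes place, it then falls short by a fixed fraction. The proof turns this shortfall into a drift that leaves only $O(1)$ undecided states within a fixed set of $\Omega(H)$ states.

### 3.2 Stationarity Costs the Square Root of the Horizon

**Proposition 3.** *There is an absolute constant $c>0$ such that, in Ex 1, every fit $\hat g$ of the target of any scheme with bias at most $\varepsilon$ satisfies*

$$L(\hat g)\ge c\sqrt H/\varepsilon .$$

A stationary policy does not remember its direction of travel. It needs order $m^2$ steps to cross a stretch of $m$ states in both directions, so only $O(\sqrt H)$ states can be undecided at once. No regularity of the policy in $\mathbf w$ is assumed.

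**Remark 2.** Both bounds extend to every $d\ge2$ by adding objectives that are identically zero. With different constants, they also hold for MDPs in which all transition probabilities are positive (Appx B.7).

## 4 Smoother Targets without Augmentation

### 4.1 The Secant Policy for Two Objectives

For $\tau>0$ and $Q\in\mathbb R^{\mathcal A}$, let $F(Q)=\tau\log\sum_a e^{Q_a/\tau}$, and let $p(Q)=\nabla F(Q)$ be the softmax distribution. For every real $t$, let $W_t,Q_t$ solve the soft Bellman equations

$$W_t(s)=F(Q_t(\cdot,s)),\qquad Q_t=r_t/H+\gamma PW_t. \tag{1}$$

CAPQL plays $p(Q_t(\cdot,s))$, and the difference of its two objective values is the derivative $\partial_tW_t$. We replace this derivative by a difference quotient. Define the **secant policy**

$$\pi_t(s)=\int_0^1p\big((1-\theta)Q_{t-\delta}(\cdot,s)+\theta Q_{t+\delta}(\cdot,s)\big)\,d\theta, \tag{2}$$

and set

$$X_t=\frac{W_{t+\delta}-W_{t-\delta}}{2\delta},\qquad M_t=\frac{W_{t+\delta}+W_{t-\delta}}2,\qquad \bar Q_t=\frac{Q_{t+\delta}+Q_{t-\delta}}2 .$$

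The bonus is $b_t(s)=H\big(M_t(s)-\pi_t(s)^\top\bar Q_t(\cdot,s)\big)$.

**Proposition 4.** *Let $d=2$, $0<\varepsilon\le1$, $\delta=\varepsilon/(8\sqrt H)$ and $\tau=\varepsilon/(2H\log|\mathcal A|)$. In every MDP, the secant scheme has bias at most $\varepsilon$, its target is within $\varepsilon$ of $v^{\pi_t}$ in each coordinate, and*

$$L(g)\le10\sqrt H/\varepsilon .$$

*With the bonus set to zero, the sensitivity is at most $10\sqrt H/\varepsilon+8H^2\log|\mathcal A|$.*

The key identity is $v_1^{\pi_t}-v_2^{\pi_t}=X_t$, which holds exactly at every state. The sensitivity is therefore governed by $\delta$ and not by the temperature. Each step loses about $\delta$ times the absolute advantage for the reward $x$, and these advantages sum to $O(\sqrt H)$.

Props 3 and 4 match up to an absolute constant, whatever the number of actions. For $\varepsilon\le H^{-3/2}/\log|\mathcal A|$, they also match for the plain value function with no bonus.

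### 4.2 More Objectives

The secant identity controls one coordinate. For general $d$, we obtain the same dependence on the horizon under a weaker requirement. CAPQL draws its preferences from a distribution, and we now average the suboptimality over that distribution.

**Proposition 5.** *For every MDP with $d$ objectives, every distribution $\rho$ of preferences and every $\varepsilon>0$, there is a scheme with zero bonus such that*

$$\max_s\ \mathbb E_{\mathbf w\sim\rho}\big[v^*_{\mathbf w}(s)-\mathbf w^\top v^{\pi_{\mathbf w}}(s)\big]\le\varepsilon,\qquad L(g)\le8d\sqrt H/\varepsilon .$$

*Moreover, $\pi_{\mathbf w}(a|s)\le e^{8d\|\mathbf w-\mathbf w'\|_1/\varepsilon}\,\pi_{\mathbf w'}(a|s)$ for all $s,a,\mathbf w,\mathbf w'$.*

The last bound says that the actor's sensitivity is independent of the horizon.

**Remark 3.** Under the worst-case bias of Definition 1, the improvement over entropy cannot hold uniformly in $d$. For $H\ge2$ and $\varepsilon\le1/4$, there is a two-action MDP with $d\le H$ on which every scheme of bias at most $\varepsilon$ has $L(g)\ge\lfloor H/2\rfloor/(16\varepsilon)$ (Appx B.7).

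## 5 Discussion

Changing CAPQL's concave term, or tuning it state by state, improves its worst-case sensitivity by at most a factor $O(\log|\mathcal A|)$. With two objectives, leaving the class of augmentations gains a factor of order $\sqrt H$, and stationarity rules out any further gain.

For fixed $d\ge3$ and worst-case bias, our bounds leave the optimal dependence on the horizon between $\sqrt H$ and $H$. We do not claim that Prop 5 is tight. All results concern the target of learning, and none analyzes the dynamics of training.

## A Related Work

Beyond LHY, the closest work on preference maps is by Kubo et al. (2026). They prove Lipschitz continuity of the optimal return under smooth Tchebycheff scalarization, for a fixed initial distribution and preferences bounded away from the boundary. Our bounds concern one policy that is nearly optimal for the linear preference from every state. Rmk 1 shows that a fixed initial state does not exhibit the horizon effect.

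Epasto et al. (2020) determine optimal trade-offs between approximation and smoothness for a single choice among finitely many options. Rmk 3 is an analogue of their $(\ell_\infty,\ell_1)$ lower bound. Props 2 and 3 use only two objectives and arise from the coupling between states. We know of no earlier horizon-dependent lower bound of this kind for general augmentations or stationary policies.

Several of our tools are standard:

- Prop 1 combines concave smoothing (Nesterov, 2005) with soft dynamic programming (Geist et al., 2019).
- The variance bound in Lemma 1 follows Sobel (1982) and Azar et al. (2013).
- The proof of Prop 3 is a discounted version of the commute-time computation of Chandra et al. (1989).
- The proof of Prop 2 uses the Hardy–Littlewood covering argument.
- Rmk 1 and Prop 5 start from randomized smoothing (Duchi et al., 2012).
- Linearizing a difference of soft Bellman equations is a familiar proof device (see, e.g., N. Lu et al., 2026). In Prop 4 we execute the linearization as a policy and bound its loss.

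## B Proofs

### B.1 Two standard identities

For a scalar reward $r$ and a policy $\pi$, put $v=\langle r\rangle^\pi/H$, $q=r/H+\gamma Pv$ and $A=q-v$. We call $A$ the advantage.

**Lemma 1.** *If $|r|\le B$, then $\langle A^2\rangle^\pi_s\le B^2$ and $\langle|A|\rangle^\pi_s\le B\sqrt H$. Along a differentiable path of policies with fixed support, and with $r$ held fixed,*

$$\dot v(s)=\big\langle(\dot\pi/\pi)\,A\big\rangle^\pi_s. \tag{3}$$

*Proof:* Jensen's inequality gives $q^2\le(1-\gamma)B^2+\gamma P(v^2)$. Hence

$$\sum_a\pi(a|s)A(a,s)^2\le(1-\gamma)B^2+\gamma P^\pi(v^2)(s)-v(s)^2 .$$

The discounted sum of the right side telescopes to $B^2-v(s)^2$. Cauchy–Schwarz gives the second bound. For (3), differentiate the Bellman equation to obtain $\dot v=\sum_a\dot\pi A+\gamma P^\pi\dot v$, and iterate. ∎

We also use the following facts about (1), valid for any scalar reward (Geist et al., 2019).

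- The solution $W$ is unique. It is the optimal normalized value under entropy augmentation of strength $\alpha=H\tau$, and the policy $p(Q)$ attains it.
- $F(Q)=p(Q)^\top Q+\tau\,\mathrm{Ent}(p(Q))$, where $0\le\mathrm{Ent}\le\log|\mathcal A|$.

Consequently, $W$ dominates the unaugmented optimal value and is convex and 1-Lipschitz in the reward, in the sup norm. It is smooth by the implicit function theorem.

### B.2 Proof of Proposition 1

The entropy contributes at most $\alpha\log|\mathcal A|=\varepsilon$ to the normalized value, which bounds the bias.

Move $\mathbf w$ in a direction $\mathbf h$, and let $A$ be the vector of advantages of the $d$ objectives under $\pi=\pi_{\mathbf w}$. Differentiating the soft Bellman equations gives $\dot W=\mathbf h^\top v^\pi$ and $\dot\pi/\pi=\mathbf h^\top A/\tau$. By Lemma 1 and Cauchy–Schwarz,

$$|\dot v_i^\pi(s)|=\big|\langle A_i\,\mathbf h^\top A\rangle^\pi_s\big|/\tau\le\|\mathbf h\|_1/\tau .$$

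Now $g=v^\pi+(W-\mathbf w^\top v^\pi)\mathbf 1$, so $\dot g=\dot v^\pi-(\mathbf w^\top\dot v^\pi)\mathbf 1$. Thus $L(g)\le2/\tau=2H/\alpha$. ∎

### B.3 Undecided states and the proof of Proposition 3

Fix a scheme with bias at most $\varepsilon$ in Ex 1. For the policy at $\mathbf w_t$, let $T$ be the absorption time, with $\gamma^\infty=0$. Define

$$\varphi_t(k)=\mathbb E_k[\gamma^T;\ s_T=n],\qquad \psi_t(k)=\mathbb E_k[\gamma^T;\ s_T=0],\qquad D_t=1-\varphi_t-\psi_t .$$

The walk moves between neighbours, so $\varphi_t$ is nondecreasing in $k$ and $\psi_t$ is nonincreasing. The scalarized value is $t\varphi_t-(2\kappa+t)D_t$. The difference between the two coordinates of the target is

$$X_t=\varphi_t-D_t=2\varphi_t+\psi_t-1. \tag{4}$$

Let $|t|\le\kappa$ and $t_+=\max(t,0)$. Walking straight to the better end yields at least $t_+-4\kappa n/H\ge t_+-\kappa/20$. Since $\varepsilon=\kappa/20$, the bias bound gives

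$$(t_+-t\varphi_t)+(2\kappa+t)D_t\le\kappa/10 .$$

Both terms on the left are nonnegative. Therefore, at every state,

$$D_t\le\tfrac1{10}\quad(|t|\le\kappa),\qquad X_{-\kappa/2}\le\tfrac15,\qquad X_\kappa\ge\tfrac45. \tag{5}$$

Let $J=[-\kappa/2,\kappa]$, which has length $30\varepsilon$. Call $k$ **undecided at $t$** if $\varphi_t(k)\ge1/5$ and $\psi_t(k)\ge1/5$.

**Lemma 2.** *Let $G$ be a set of interior states, at most $m$ of which are undecided at any one $t\in J$. Then every fit satisfies $L(\hat g)\ge|G|/(600\,\varepsilon m)$.*

*Proof:* Assume $L=L(\hat g)$ is finite. Let $\hat X_t(k)$ be the difference between the two coordinates of $\hat g_k(\mathbf w_t)$. It is $4L$-Lipschitz in $t$ and lies within $1/10$ of $X_t(k)$.

By (5), $\hat X_t(k)$ passes from at most $3/10$ to at least $7/10$ on $J$. It therefore lies in $[3/10,1/2]$ on a set of measure at least $1/(20L)$. On this set $X_t(k)\in[1/5,3/5]$, so

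$$\varphi_t=X_t+D_t\ge\tfrac15,\qquad \psi_t=1-X_t-2D_t\ge\tfrac15 .$$

Summing over $G$ gives $|G|/(20L)\le30\varepsilon m$. ∎

From here on, $p_k$ and $q_k=1-p_k$ are the probabilities of moving right and left at state $k$, for the value of $t$ under discussion.

*Proof of Prop 3:* Fix $t$, and let $i<j$ be undecided. By monotonicity, $\varphi,\psi\ge1/5$ on $[i,j]$. In particular, $p_k,q_k>0$ there. Define

$$c_{i-1}=1,\qquad c_k=c_{k-1}p_k/q_k\quad(i\le k\le j),$$

so that $p_k=c_k/(c_{k-1}+c_k)$. Put $\Delta_k=\varphi(k+1)-\varphi(k)\ge0$ and $\Delta_k'=\psi(k)-\psi(k+1)\ge0$.

The equation $\varphi(k)=\gamma\big(p_k\varphi(k+1)+q_k\varphi(k-1)\big)$ gives

$$p_k\Delta_k-q_k\Delta_{k-1}=(\gamma^{-1}-1)\varphi(k)\ge\frac1{5H}.$$

Multiply by $c_{k-1}+c_k$, and treat $\psi$ in the same way. For $i\le k\le j$, this yields

$$c_k\Delta_k-c_{k-1}\Delta_{k-1}\ge\frac{c_k}{5H},\qquad c_{k-1}\Delta'_{k-1}-c_k\Delta'_k\ge\frac{c_{k-1}}{5H}.$$

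For $i\le k<j$, sum the first inequality over the indices $i,\dots,k$ and the second over $k+1,\dots,j$. Adding the results gives

$$c_k(\Delta_k+\Delta_k')\ge\frac1{5H}\sum_{l=i}^{j-1}c_l .$$

Divide by $c_k$, sum over $k$ and apply Cauchy–Schwarz:

$$2\ge\frac1{5H}\Big(\sum_{l=i}^{j-1}c_l\Big)\Big(\sum_{k=i}^{j-1}\frac1{c_k}\Big)\ge\frac{(j-i)^2}{5H}.$$

Thus at most $1+\sqrt{10H}\le4\sqrt H$ states are undecided at $t$. Since $H\ge320$, we have $n\ge4$ and $H\le100n$. Apply Lemma 2 to all $n-1\ge3H/400$ interior states. ∎

### B.4 Proof of Proposition 2

Keep the notation of B.3, and suppose the scheme is an augmentation. Let $U_t(k)=\mathbf w_t^\top g_k(\mathbf w_t)$ be the optimal augmented value.

Because the $f_k$ do not depend on $t$, the augmented value of a fixed policy is affine in $t$. Hence $U_t(k)$ is convex in $t$, with subgradient $X_t(k)$. For $t\in J$, set

$$Y_t=U_t-U_{-\kappa}=\int_{-\kappa}^tX_z\,dz,\qquad y_k=Y_t(k+1)-Y_t(k),\qquad \eta=\frac{\kappa}{4H}.$$

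**Step 1: a drift that no augmentation can cancel.** Put $\theta=t+\kappa\ge\kappa/2$. By convexity, (4) and (5),

$$Y_t\ge\theta X_{-\kappa}\ge-\theta/10 .$$

At an interior state $k$, the action distribution $(q_k,p_k)$ attains the Bellman maximum for $t$. It is also an admissible choice in the Bellman equation for $-\kappa$. When we subtract, the terms $f_k$ cancel. Since $r_t(k)-r_{-\kappa}(k)=-\theta$, we obtain

$$Y_t(k)\le-\theta/H+\gamma\big(Y_t(k)+p_ky_k-q_ky_{k-1}\big).$$

Rearranging gives $\gamma(p_ky_k-q_ky_{k-1})\ge(\theta+Y_t(k))/H\ge9\kappa/(20H)$. Therefore

$$p_ky_k-q_ky_{k-1}\ge\eta\qquad(0<k<n). \tag{6}$$

In particular, $y_{k-1}\ge0$ implies $y_k>0$. So there is $k_0=k_0(t)\in\{0,\dots,n\}$ with $y_l<0$ for $l<k_0$ and $y_l\ge0$ for $l\ge k_0$.

**Step 2: a set of regular states, independent of $t$.** For $0\le l<n$, let

$$e_l=\int_{-\kappa}^{\kappa}|X_z(l+1)-X_z(l)|\,dz .$$

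Then $|y_l|\le e_l$ for every $t\in J$. By (4) and monotonicity, $X_z$ has total variation at most $3$ along the corridor. Hence

$$\sum_le_l\le6\kappa=24H\eta\le2400\,n\eta .$$

Let $K=10^4$. Call an integer interval $I\subseteq\{0,\dots,n-1\}$ *heavy* if $\sum_{l\in I}e_l>K\eta|I|$. A minimal family of heavy intervals covering their union covers each index at most twice. The union therefore has at most $2\sum_l e_l/(K\eta)\le0.48n$ elements.

Let $G$ consist of the indices in $\{1,\dots,n-1\}$ that lie in no heavy interval. Then

$$|G|\ge0.52n-1\ge n/4\ge H/400 .$$

**Step 3: regular states far from $k_0$ are decided.** Fix $t\in J$ and $k\in G$ with $k>k_0$. For $k_0\le l<n$, define

$$z_l=y_l+\eta\ge\eta,\qquad \omega_l=z_l\exp\Big(-\sum_{j=k_0}^l\frac{2\eta}{z_j}\Big).$$

For $k_0<l<n$, inequality (6) gives $p_lz_l-q_lz_{l-1}\ge2p_l\eta$. Consequently,

$$q_lz_{l-1}\le p_l(z_l-2\eta)\le p_lz_le^{-2\eta/z_l},$$

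so $q_l\omega_{l-1}\le p_l\omega_l$.

It follows that $\Psi(l)=\sum_{j=l}^{n-1}\omega_j$, evaluated along the walk, is a nonnegative supermartingale until the walk hits $k_0$ or $n$. Also, $\Psi(k_0)\ge\omega_{k_0}\ge\eta e^{-2}$. The walk must visit $k_0$ in order to reach $0$, so optional stopping gives

$$\psi_t(k)\le\frac{\Psi(k)}{\Psi(k_0)}\le\frac{e^2}\eta\sum_{l=k}^{n-1}\omega_l. \tag{7}$$

For $l\ge k$, the interval $[k_0,l]$ contains $k$ and so is not heavy. With $N=l-k_0+1$, this gives $\sum_{j=k_0}^lz_j\le(K+1)\eta N$. Hence

$$z_l\le(K+1)\eta N,\qquad \sum_{j=k_0}^l\frac1{z_j}\ge\frac N{(K+1)\eta},$$

where the second bound uses Cauchy–Schwarz. Substituting in (7),

$$\psi_t(k)\le e^2(K+1)\sum_{N>k-k_0}Ne^{-2N/(K+1)} .$$

The right side is the tail of a convergent series with absolute coefficients. It is below $1/5$ once $k-k_0\ge m_0$, for an absolute constant $m_0$.

For $k<k_0$, reflect the corridor. This preserves (6), with $-y$ in place of $y$ and with $p$ and $q$ exchanged. The intervals used are now $[l,k_0-1]$ with $l<k$, and these again contain $k$. The same argument gives $\varphi_t(k)<1/5$ when $k_0-k\ge m_0$.

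Thus at most $2m_0$ members of $G$ are undecided at any $t\in J$. Lemma 2 completes the proof. ∎

### B.5 Proof of Proposition 4

In this section $X_t$, $M_t$ and $\bar Q_t$ are as defined in Sec 4.1. We omit the index $t$ when it is fixed.

**The secant identity.** By (1),

$$\xi:=\frac{Q_{t+\delta}-Q_{t-\delta}}{2\delta}=x/H+\gamma PX,\qquad \bar Q=r_t/H+\gamma PM .$$

Fix a state and write $p_\lambda=p(\bar Q+\lambda\xi)$. Let $\operatorname{av}$ denote the average over $\lambda\in[-\delta,\delta]$, so that (2) reads $\pi=\operatorname{av}p_\lambda$. By the fundamental theorem of calculus,

$$\pi^\top\xi=\frac{F(\bar Q+\delta\xi)-F(\bar Q-\delta\xi)}{2\delta}=X .$$

This is the Bellman equation of $\pi$ for the reward $x$. Therefore $X=v_1^\pi-v_2^\pi$, and $\zeta:=\xi-X$ is the advantage for $x$. Since $|x|\le2$, Lemma 1 gives

$$\langle|\zeta|\rangle_s^\pi\le2\sqrt H. \tag{8}$$

**Bias.** Put $\beta=M-\pi^\top\bar Q$. It is nonnegative because $Q_{t\pm\delta}\le W_{t\pm\delta}$.

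At a fixed state, let $h(\lambda)=F(\bar Q+\lambda\zeta)=F(\bar Q+\lambda\xi)-\lambda X$. Then $h(\pm\delta)=M$ and $h'(\lambda)=p_\lambda^\top\zeta$. Moreover,

$$h(\lambda)=p_\lambda^\top\bar Q+\lambda h'(\lambda)+\tau\,\mathrm{Ent}(p_\lambda).$$

Integration by parts gives $\operatorname{av}h=M-\operatorname{av}(\lambda h')$. Averaging the last display therefore yields

$$\beta=2\operatorname{av}(\lambda h')+\tau\operatorname{av}\mathrm{Ent}(p_\lambda)\le2\delta\,\pi^\top|\zeta|+\tau\log|\mathcal A|. \tag{9}$$

By the definition of $\beta$, the function $M$ is the normalized value of $\pi$ for the reward $r_t+H\beta=r_t+b_t$. Let $B=M-\mathbf w_t^\top v^\pi$. From (8) and (9),

$$0\le B(s)=\langle\beta\rangle_s^\pi\le4\delta\sqrt H+H\tau\log|\mathcal A|=\varepsilon .$$

Convexity gives $M_t\ge W_t\ge v^*_{\mathbf w_t}$, so the bias is at most $\varepsilon$. Also $g=v^\pi+B\mathbf 1$, which proves the claim about the distance to $v^\pi$.

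**Sensitivity.** The two coordinates of the target have weighted mean $M$ and difference $X$. Hence

$$g_s(\mathbf w_t)=\big(M_t+(\tfrac12-t)X_t,\ \ M_t-(\tfrac12+t)X_t\big)(s). \tag{10}$$

The function $W_t$ is 2-Lipschitz in $t$. So $M_t$ is 2-Lipschitz, $|X_t|\le2$, and $X_t$ is $(2/\delta)$-Lipschitz. Each coordinate in (10) is thus $(4+2/\delta)$-Lipschitz on $[-\frac12,\frac12]$. It follows that

$$L(g)\le2+1/\delta\le10\sqrt H/\varepsilon .$$

**Zero bonus.** Formula (10) now holds with $Z_t=\mathbf w_t^\top v^{\pi_t}=M_t-B_t$ in place of $M_t$. The argument of $p$ in (2) is 2-Lipschitz in $t$, so $|\dot\pi|\le(4/\tau)\pi$.

The advantage for the reward $r_t$ is $A=(\bar Q-M)+(B-\gamma PB)$. Here $M-\bar Q\ge0$ and $\langle M-\bar Q\rangle^\pi_s=B(s)\le\varepsilon$, while $|B-\gamma PB|\le\varepsilon$. Hence $\langle|A|\rangle^\pi_s\le2H\varepsilon$.

By (3), together with the explicit dependence of $r_t$ on $t$,

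$$|\dot Z|\le|X|+\frac4\tau\cdot2H\varepsilon\le2+16H^2\log|\mathcal A| .$$

This adds at most $8H^2\log|\mathcal A|$ to the sensitivity. ∎

### B.6 Proofs of Remark 1 and Proposition 5

For $\mathbf z\in\mathbb R^d$, let $\sigma_{\mathbf z}$ be the first deterministic policy, in a fixed order, that is optimal for $\mathbf z^\top R$ at every state. Given $\mathbf w$, draw $\mathbf z$ with density $k_{\mathbf w}(\mathbf z)\propto e^{-\|\mathbf z-\mathbf w\|_1/\delta}$.

Values lie in $[-1,1]^d$, so $\sigma_{\mathbf z}$ loses at most $2\|\mathbf z-\mathbf w\|_1$ at preference $\mathbf w$. The expected loss is therefore at most $2d\delta$ from every state. The derivative of $\log k_{\mathbf w}$ in a direction $\mathbf h$ is at most $\|\mathbf h\|_1/\delta$ in absolute value, so $\mathbb E\,v^{\sigma_{\mathbf z}}$ has sensitivity at most $1/\delta$. This proves Rmk 1.

For Prop 5, take $\delta=\varepsilon/(4d)$. Given an initial distribution $\mu$ with full support, let $m^\mu_{\mathbf w}(a,s)$ be the discounted occupation measure of this mixture. Set

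$$\pi^\mu_{\mathbf w}(a|s)=\frac{m^\mu_{\mathbf w}(a,s)}{\sum_{a'}m^\mu_{\mathbf w}(a',s)} .$$

Started from $\mu$, this stationary policy has the same occupation measure as the mixture (Puterman, 1994, Sec 6.9; Altman, 1999, Ch 3).

Let $\ell_s(\mu)\ge0$ be its suboptimality at $s$, averaged over $\mathbf w\sim\rho$. Then

$$\sum_s\mu(s)\ell_s(\mu)\le2d\delta=\varepsilon/2. \tag{11}$$

Each $\ell_s$ is continuous on the distributions with full support, by dominated convergence.

For a distribution $\nu$ on $\mathcal S$, put $\mu_\nu=(\nu+\mathrm{Unif})/2$. Map $\nu$ to the set of distributions supported on $\arg\max_s\ell_s(\mu_\nu)$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $\nu$. For $\mu=\mu_\nu$, the left side of (11) is at least $\frac12\max_s\ell_s(\mu)$. Hence $\max_s\ell_s(\mu)\le\varepsilon$.

Fix this $\mu$, which does not depend on $\mathbf w$. Since $k_{\mathbf w}\le e^{\|\mathbf w-\mathbf w'\|_1/\delta}k_{\mathbf w'}$, the same inequality holds for $m^\mu$. It holds for $\pi^\mu$ with twice the exponent, which is the stated bound on the actor.

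Along a segment in direction $\mathbf h$, the policy is therefore Lipschitz and has fixed support, with $|\dot\pi/\pi|\le2\|\mathbf h\|_1/\delta$ almost everywhere. Lemma 1 now gives $L(g)\le2\sqrt H/\delta=8d\sqrt H/\varepsilon$. ∎

### B.7 Proofs of Remarks 2 and 3

**Positive transition probabilities.** Replace $\gamma$ by $\gamma'=(1+\gamma)/2$, and replace $P$ by

$$P'=(\gamma/\gamma')P+(1-\gamma/\gamma')\,\mathrm{Unif}.$$

The horizon doubles. For every policy and reward, the Bellman equation gives $v'=(v+\bar v)/2$, where the bar denotes the mean over states. Unnormalized advantages are unchanged, so the two MDPs have the same augmentations.

Bias at most $\varepsilon/2$ in the new MDP implies bias at most $\varepsilon$ in the corridor. Moreover, $g=2g'-\bar g'$. Any $\hat g'$ within $1/60$ of $g'$ thus yields a fit of $g$ with sensitivity at most $3L(\hat g')$. Props 2 and 3 follow for the new MDP. ∎

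**Many objectives.** Take a binary tree of depth $k=\lfloor H/2\rfloor$ with zero interior rewards. The leaf $\sigma\in\{\pm1\}^k$ is absorbing and has reward $(\sigma_1,-\sigma_1,\dots,\sigma_k,-\sigma_k)$. Consider the preferences

$$w_{2l-1}=\tfrac1{2k}+t_l,\qquad w_{2l}=\tfrac1{2k}-t_l ,$$

where the $t_l$ are independent and uniform on $\{\pm\theta\}$, with $\theta=2\varepsilon/k$.

Since $\gamma^k\ge1/2$, the optimal value at the root is at least $k\theta$. The scheme's scalarized value there is $\sum_lt_lX_l$, where $X_l$ is the difference between coordinates $2l-1$ and $2l$ of the target.

The function $X_l$ is $4L(g)$-Lipschitz in $t_l$, so $\mathbb E[t_lX_l]\le4L(g)\theta^2$. Hence $\varepsilon\ge k\theta-4kL(g)\theta^2$, which gives $L(g)\ge k/(16\varepsilon)$. ∎
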